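\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Universality of iterated convex optimization on neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The training objective of a rectifier network is piecewise convex in each layer, so the network can be trained by solving one convex problem after another. Under weight decay, the steps of this procedure are square-summable. We ask what else constrains its path, and obtain three results. First, every dynamical system built from polynomials, maxima and minima, with uniformly bounded orbits and a uniform bound on the sum of squared steps, is reproduced exactly by training a fully connected two-layer network under the squared error. Second, for each $d$ there is a single network and dataset on which $d$ of the weights can follow any prescribed sequence in a cube, up to a square-summable error, if and only if that sequence has square-summable steps. Only the initial parameters depend on the sequence. Third, on the same network, deciding whether training converges from rational initial parameters is $\Pi^0_3$-complete, and a convergent run can have uncomputable limiting weights and objective value. The runs we construct stay in one piece of the objective, yet each update is the unique global minimizer over an entire layer.
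\end{abstract}

\section{Introduction}

A neural network is difficult to optimize as a whole, but a single layer is often tractable. Rister and Rubin made this precise for rectifier networks, by dividing the parameter space into finitely many pieces on which the objective is convex in each layer \cite{RR}. This structure suggests a training method, which they call iterated convex optimization: stay in one piece, and repeatedly solve for the layer giving the greatest improvement. They showed that regularization keeps the iterates bounded, that all limit points have the same objective value, and that no limit point is improved by moving a single layer into the interior of the piece.

This article asks which paths such a method can take. One restriction is immediate. Under weight decay the sub-problems are strongly convex, so each step lowers the objective by a multiple of its squared length, and the steps are square-summable. One expects many more restrictions, since the objective is piecewise polynomial and is specified by finitely many numbers. Indeed, for semialgebraic problems whose blocks interact only through a smooth term, the Kurdyka--\L{}ojasiewicz inequality turns the same estimate into convergence at a polynomial rate or better \cite{ABRS,XY}. That theory has been applied to penalized reformulations of network training \cite{ZLLY}.

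We show that for the network objective itself, square-summability is the whole story. We first prove that alternating minimization of a biconvex function can reproduce any max-min polynomial map obeying the same descent inequality. We then realize this construction by a two-layer network and a finite dataset. A suitable choice of map gives one training problem in which selected weights can follow every path in a cube with square-summable steps, up to a square-summable error. In particular, every nonempty compact connected subset of the cube is their limit set for some initialization, and the objective can converge more slowly than any given rate. The same network is a universal computer, so the outcome of training cannot be predicted by any algorithm.

Individual failures of alternating minimization are well known. Powell gave a cycling example \cite{Powell}, the survey \cite{GPK} contains a divergent biconvex one, and Bolte and Pauwels found a smooth convex one \cite{BP}. Recently Tao realized a prescribed spiral as the orbit of a splitting method \cite{Tao}. The last two constructions interpolate a function around one chosen trajectory. Here one finitely described objective accommodates all trajectories. On the computational side, Welper simulated Turing machines by gradient-based training of a specially designed network, whose size grows with the length of the tape \cite{Welper}. Andrade, Frongillo and Piliouras proved Turing completeness for continuous-time learning in matrix games \cite{AFP}. Our simulation uses an ordinary fully connected network of fixed size, has unbounded memory, and consists of exact solutions of strongly convex quadratic programs.

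\section{Preliminary material}

Throughout, $\lambda>0$ is an arbitrary fixed rational number, $\|\cdot\|$ is the Euclidean norm, and $[z]_+=\max(z,0)$ is taken in each coordinate.

\begin{definition}
A \textbf{network} is a function $N_\theta(a)=[V[Wa+b]_++c]_+$ with parameters $\theta=(W,b,V,c)$. Its \textbf{layers} are $(W,b)$ and $(V,c)$. A \textbf{dataset} is a finite list of inputs $a_j$ and label vectors $y_j$, and the \textbf{objective} is
\[
f(\theta)=\sum_j\|N_\theta(a_j)-y_j\|^2+\lambda\|\theta\|^2 .
\]
A \textbf{piece} is a set of parameters obtained by prescribing a sign, $\ge0$ or $\le0$, for the pre-activation of each unit on each input.
\end{definition}

Both layers are rectified, as in the two-layer example of \cite{RR}. That paper regularizes by a norm. We use the squared norm, which gives every sub-problem a unique solution. With one layer fixed, the cross-section of a piece is a polyhedron, on which $f-\lambda\|\theta\|^2$ is a convex quadratic.

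\begin{definition}
A \textbf{trajectory} of iterated convex optimization on a piece $S$ is a sequence with $\theta_0\in S$, in which $\theta_{k+1}$ minimizes $f$ among the points of $S$ that differ from $\theta_k$ in at most one layer. Ties are broken in favor of the first layer.
\end{definition}

\begin{lemma}\label{lem:descent}
Every trajectory is bounded and satisfies
\[
f(\theta_k)-f(\theta_{k+1})\ge\lambda\|\theta_{k+1}-\theta_k\|^2 .
\]
In particular, its steps are square-summable.
\end{lemma}

\begin{proof}
The point $\theta_{k+1}$ minimizes $f$ on a convex set that contains $\theta_k$, and on which $f-\lambda\|\theta\|^2$ is convex. This gives the inequality. The other claims follow from $f\ge\lambda\|\theta\|^2$.
\end{proof}

Our aim is a converse to this lemma, so we name the systems that satisfy its conclusion.

\begin{definition}
A map $T:\R^d\to\R^d$ is \textbf{max-min polynomial} if each coordinate is obtained from finitely many polynomials by taking maxima and minima. A \textbf{descent system} is such a map together with a nonempty bounded set $K$, with $T(K)\subseteq K$, whose orbits $x_k=T^k(x_0)$ satisfy
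\[
\sup_{x_0\in K}\ \sum_{k\ge0}\|x_{k+1}-x_k\|^2<\infty .
\]
The system is \textbf{rational} if the polynomials have rational coefficients.
\end{definition}

The last condition on the orbits says exactly that some bounded function on $K$ decreases by at least $\|T(x)-x\|^2$ at each step. No regularity is required of this function or of $K$.

We shall store real numbers on a circle, where weight decay does not favor any value. Put
\[
\chi(t)=\frac{2t}{1+t^2},\qquad \pi(t)=\Big(\chi(t),\frac{1-t^2}{1+t^2}\Big),
\]
and apply these maps to vectors coordinatewise. For scalars we have $\|\pi(t)\|=1$ and
\begin{equation}\label{eq:chord}
\|\pi(s)-\pi(t)\|=\frac{2|s-t|}{\sqrt{(1+s^2)(1+t^2)}} .
\end{equation}

\section{Biconvex functions}

We first set neural networks aside. A function of two vectors is \textbf{biaffine} if it is affine in each. Finite maxima of biaffine functions are biconvex, and they are closed under sums, maxima and positive multiples.

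\begin{theorem}\label{thm:biconvex}
For every descent system there is a symmetric function $H:\R^n\times\R^n\to\R$, which is a finite maximum of biaffine functions, such that each orbit $(x_k)$ in $K$ has an associated sequence $(Z_k)$ in $\R^n$ with the following properties.
\begin{enumerate}
\item The vector $Z_k$ begins with $\pi(x_k)$. It is bounded uniformly over $k$ and over all orbits, and it converges if $x_k$ does.
\item For every $\mu\ge1$, the point $Z_{k+1}$ minimizes $\|Z\|^2+\mu H(Z,Z_k)$ over $Z\in\R^n$.
\item If the system is rational, then $H$ has rational coefficients, and for rational $x_0$ the vector $Z_0$ is rational and computable from $x_0$.
\end{enumerate}
\end{theorem}

Thus alternating minimization of $\|X\|^2+\|Y\|^2+H(X,Y)$ carries out one step of $T$ with each update. The difficulty is that $Z_k$ is paired with both $Z_{k-1}$ and $Z_{k+1}$. Any penalty that selects the successor is also charged to the predecessor, and the descent inequality lets us pay only the \emph{square} of the step length. We therefore do the arithmetic at the scale of the step. We begin with the variables, and then prove one lemma about their updates and one about the penalty.

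We may assume that each coordinate of $T$ is a maximum of polynomials. To see this, note that differences of such maxima are closed under negation and under
\[
\max(F-G,F'-G')=\max(F+G',F'+G)-(G+G').
\]
Hence $T=T^+-T^-$, where the coordinates of $T^\pm$ are maxima of polynomials. Replace the state $x$ by $(x,T^+(x),T^-(x))$, and replace the map by
\[
(x,y,z)\mapsto\big(y-z,\,T^+(y-z),\,T^-(y-z)\big).
\]
Since $T^\pm$ are Lipschitz on bounded sets, this is again a descent system. For the rest of the section, $x\in\R^d$ denotes the enlarged state. Constants in $O(\cdot)$ depend only on the system.

Given an orbit, set $\sigma_0=1$ and
\[
\sigma_{k+1}=\max\big(\sigma_k/2,\ \|x_{k+1}-x_k\|_\infty\big).
\]
Since $K$ is bounded and $T$ is Lipschitz on it,
\begin{equation}\label{eq:scale}
\|x_{k+1}-x_k\|=O(\sigma_k),\qquad \sigma_k/2\le\sigma_{k+1}=O(\sigma_k),\qquad \sum_k\sigma_k^2=O(1).
\end{equation}
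The last bound comes from summing $\sigma_{k+1}^2\le\sigma_k^2/4+\|x_{k+1}-x_k\|^2$. Now let $p_k=\pi(x_k)$, and let
\[
q_k=\big(\sigma_k,\ \sigma_k^2,\ p_{k+1}-p_k,\ x_{k+1}-x_k,\ x_{k+2}-x_k\big),\qquad r_k=(p_k,q_k).
\]
Then $\|p_k\|^2=d$, while $\|q_k\|$ and $\|r_{k+1}-r_k\|$ are $O(\sigma_k)$.

\begin{lemma}\label{lem:update}
There are finitely many polynomials $Q$ and $F_{ji}$ such that, on every orbit, $Q(r_k)\ge1$ and
\[
(q_{k+1})_j=\max_i F_{ji}(r_k)/Q(r_k).
\]
\end{lemma}

\begin{proof}
Call a rational function regular if it has a denominator that is bounded below by a positive constant on the set of all $r_k$. Regular functions form a ring, which contains $1/(1+\varphi^2)$ whenever it contains $\varphi$. If $\pi(t)=(s,s')$, then $t=s/(1+s')$ and $1+s'=2/(1+t^2)$. So $x_k$ is a regular function of $r_k$. The same then holds for $x_{k+1}$, $x_{k+2}$ and their images under $\pi$.

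It follows that $p_{k+2}-p_{k+1}$ and $x_{k+2}-x_{k+1}$ are regular. The number $\sigma_{k+1}$ is the maximum of $\sigma_k/2$ and the numbers $\pm(x_{k+1}-x_k)_i$, and $\sigma_{k+1}^2$ is the maximum of their squares. Each coordinate of $x_{k+3}-x_{k+1}=T(x_{k+2})-x_{k+1}$ is also a maximum of regular functions. Take $Q$ to be a suitably scaled common denominator.
\end{proof}

Let $\delta$ bound the degrees of these polynomials. Introduce a variable $u(\alpha)$ for each monomial $r^\alpha$ of degree at most $\delta$. For a polynomial $F=\sum F_\alpha r^\alpha$, write $F[u]=\sum F_\alpha u(\alpha)$, which is linear in $u$. Put $G_k=(r_k^\alpha/Q(r_k))_\alpha$, and define
\[
Z_k=(p_k,q_k,u_k,v_k),\qquad u_0=0,\quad u_{k+1}=\sigma_kG_k,\quad v_k=-\sum_{i<k}\sigma_i^2 .
\]

Next, let $Z=(p,q,u,v)$ and $Z'=(p',q',u',v')$ be arbitrary vectors. Write $r'=(p',q')$, and let $\sigma',\tau',\Delta'$ be the first three blocks of $q'$. Define
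\begin{align*}
D_1(Z,Z')&=\sum_{|\alpha|<\delta}\sum_i\big|u(\alpha+e_i)-r'_i\,u(\alpha)\big|+\big|\sigma'Q[u]-\tau'\big|,\\
D_2(Z,Z')&=\sum_j\max\Big(\sigma'(q)_j,\ 2\max_iF_{ji}[u]-\sigma'(q)_j\Big),\\
D_3(Z,Z')&=\big|\ip{p}{p'+\Delta'}-d\big|+|v-v'+\tau'| .
\end{align*}
Each is a finite maximum of biaffine functions, and so is $D=AD_1+D_2+D_3$ for any constant $A>0$.

\begin{lemma}\label{lem:penalty}
If $A$ is sufficiently large, there is a constant $C$ such that, for every orbit, every $k$ and every $Z$,
\begin{gather}
|\ip{Z_{k+1}}{Z-Z_{k+1}}|\le C\big(D(Z,Z_k)-D(Z_{k+1},Z_k)\big),\label{eq:forward}\\
|D(Z_{k+1},Z_k)|+|D(Z_k,Z_{k+1})|\le C\sigma_k^2.\label{eq:backward}
\end{gather}
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_k$ and $Z_{k+1}=(p^*,q^*,u^*,v^*)$. At the pair $(Z_{k+1},Z_k)$ we have $D_1=D_3=0$. By lemma \ref{lem:update}, the $j$th term of $D_2$ there is $\sigma(q^*)_j$. Hence $D(Z_{k+1},Z_k)=O(\sigma^2)$.

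Now evaluate at $(Z,Z_k)$. Induction on the degree gives $u(\alpha)=u(0)r_k^\alpha+O(D_1)$, so that $Q[u]=u(0)Q(r_k)+O(D_1)$. Thus
\[
u=Q[u]\,G_k+O(D_1),\qquad \sigma\,|Q[u]-\sigma|\le D_1 ,
\]
and consequently $\sigma\|u-u^*\|=O(D_1)$. If $i$ attains the maximum in lemma \ref{lem:update}, then
\[
F_{ji}[u]=Q[u]\,(q^*)_j+O(D_1)=\sigma(q^*)_j+O(D_1),
\]
where the second equality uses $\|q^*\|=O(\sigma)$. So the $j$th term of $D_2$ is at least
\[
\sigma(q^*)_j+\sigma|(q-q^*)_j|-O(D_1).
\]
For large $A$ we conclude that
\[
D(Z,Z_k)-D(Z_{k+1},Z_k)\ge|\ip{p^*}{p-p^*}|+\sigma\|q-q^*\|+\sigma\|u-u^*\|+|v-v^*| .
\]
Since $q^*$ and $u^*$ are $O(\sigma)$ and $v^*$ is bounded, this proves \eqref{eq:forward}.

It remains to evaluate $D$ at the reversed pair $(Z_k,Z_{k+1})$. For $k=0$ the value is bounded and $\sigma_0=1$. For $k\ge1$, the numbers $\sigma_{k-1},\sigma_k,\sigma_{k+1}$ are comparable by \eqref{eq:scale}. The terms of $D_1$ are
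\[
|(r_{k-1}-r_{k+1})_i\,u_k(\alpha)|\qquad\text{and}\qquad\sigma_{k+1}|\sigma_{k-1}-\sigma_{k+1}| .
\]
The terms of $D_2$ are formed from $\sigma_{k+1}(q_k)_j$ and $\max_iF_{ji}[u_k]=\sigma_{k-1}(q_k)_j$. Finally,
\[
D_3=\tfrac12\|p_k-p_{k+2}\|^2+\sigma_k^2+\sigma_{k+1}^2 .
\]
All of these are $O(\sigma_k^2)$, which proves \eqref{eq:backward}.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:biconvex}]
Take $A$ and $C$ to be integers, and set
\[
H(Z,Z')=2C\max\big(D(Z,Z')+Cv',\ D(Z',Z)+Cv\big).
\]
Since $v_k-v_{k+1}=\sigma_k^2$, inequality \eqref{eq:backward} shows that the first argument attains this maximum at $(Z_{k+1},Z_k)$. Then \eqref{eq:forward} gives
\[
H(Z,Z_k)-H(Z_{k+1},Z_k)\ge2|\ip{Z_{k+1}}{Z-Z_{k+1}}| .
\]
Together with $\|Z\|^2\ge\|Z_{k+1}\|^2+2\ip{Z_{k+1}}{Z-Z_{k+1}}$, this proves the second property. The first follows from \eqref{eq:scale}, since $q_k$ and $u_k$ tend to zero and $v_k$ converges. The third is clear from the construction.
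\end{proof}

Replacing monomials by linear variables is familiar from the relaxations of Sherali and Adams \cite{SA}. Symmetric costs that decrease along a computation, so that it cannot run backward, were used by Welper on a finite graph of machine states \cite{Welper}. Lemma \ref{lem:penalty} makes this device available in a fixed dimension, for infinitely many steps, and with convex sub-problems.

\section{Neural networks}

A fully connected network has no tied or frozen weights, and it applies every output unit to every input. In this section we show that the data alone can impose the structure we need. Let $\bar k$ denote whichever of $k$ and $k+1$ is even.

\begin{theorem}\label{thm:network}
For every descent system there are a network, a dataset and a piece $S$ with nonempty interior, such that each orbit $(x_k)$ in $K$ has an associated trajectory $(\theta_k)$ on $S$ with the following properties.
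\begin{enumerate}
\item At $\theta_k$, the incoming weights of the first hidden unit begin with $\pi(x_{\bar k})$. The sequence $\theta_k$ converges if and only if $x_k$ does.
\item The layers are updated alternately. Each update is the unique minimizer of $f$ over all values of that layer, including values outside $S$.
\item If the system is rational then so is the dataset, and for rational $x_0$ the point $\theta_0$ is rational and computable from $x_0$.
\end{enumerate}
\end{theorem}

We describe the construction first, and then verify the two layers in separate lemmas. Take $H=\max_{j\ge1}\beta_j$ and $Z_k$ from theorem \ref{thm:biconvex}, with each $\beta_j$ biaffine. Letting $\mu\to\infty$ shows that $Z_{k+1}$ minimizes $H(\cdot,Z_k)$. By symmetry, the uniformly bounded sequence $H(Z_{k+1},Z_k)$ is therefore non-increasing. Define
\begin{equation}\label{eq:t}
t_0=0,\qquad t_k+t_{k+1}=H(Z_{k+1},Z_k).
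\end{equation}
Then $\sum_k|t_{k+2}-t_k|$ is uniformly bounded. So $t_k$ is uniformly bounded, and its even and odd subsequences converge. Choose $R$ with $|t_k|\le R-1$ and $\|Z_k\|_\infty\le R$ on every orbit, and let $\mathcal B=[-2R,2R]^{n+1}$.

\medskip\noindent\textbf{The first layer.}
There are $m=2n+4$ hidden units: $2n+2$ \emph{signal} units, followed by two \emph{gate} units. An input is a pair $(\xi,\zeta)$, where $\xi$ is a $(2n+2)\times(n+1)$ matrix and $\zeta\in\R^m$. For $U=(X,s)\in\mathcal B$, let $W_U$ be the layer with zero bias and weights
\[
W_U(\xi,\zeta)=(\xi U,0,0)+\zeta,\qquad\text{so that}\qquad\|W_U\|^2=(2n+2)\|U\|^2+m .
\]
An input is \emph{constant} if $\xi=0$, and has \emph{level} $l$ if the gate part of $\zeta$ is $(l,l^2)$. For all the inputs chosen below, $W_U(\xi,\zeta)$ will have positive entries throughout $\mathcal B$. For a hidden vector $h$ we write $\hat h=(h,1)$. An output unit, including its bias, is then a vector in $\R^{m+1}$ acting on $\hat h$.

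\medskip\noindent\textbf{The working unit.}
One output unit will store the second argument of $H$. For $\Lambda\ge1$, define affine maps $\phi_j:\R^{n+1}\to\R^{n+1}$ by
\[
\ip{(Y,\Lambda)}{\phi_j(X,s)}=\beta_j(X,Y)+R-s\qquad\text{for all }Y,
\]
and let $\phi_0=(0,\dots,0,1)$. These maps are bounded on $\mathcal B$ uniformly in $\Lambda$, so we may choose $P$ larger than the absolute value of all their entries. In $\R^{m+1}$ put
\[
\omega=(P,\dots,P,1,1,1),\qquad Jy=(y,-y,0,0,0).
\]
Note that $\omega$ is orthogonal to the range of $J$. For each $j\ge0$, include the input of level $1$ whose hidden vector under $W_U$ is given by $\hat h_j=\omega+J\phi_j(U)$. The constant input $j=0$ is called the \emph{anchor} of the working unit. For $(Y,t)\in\mathcal B$ let
\[
\alpha(Y,t)=\tfrac12J(Y,\Lambda)-t\,\omega/\|\omega\|^2 .
\]
Then
\begin{equation}\label{eq:working}
\ip{\alpha}{\hat h_0}=\Lambda-t,\qquad \ip{\alpha}{\hat h_j}=\beta_j(X,Y)+R-s-t\quad(j\ge1).
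\end{equation}
Fix $\Lambda\ge2R+1$ so large that, throughout $\mathcal B$, the weight of $\alpha$ on the last signal unit is at most $-1$ and
\begin{equation}\label{eq:mu}
\frac{\|\alpha\|^2}{\Lambda-t}+\frac{t}{\|\omega\|^2}\ge1 .
\end{equation}
This is possible because $\|\alpha\|^2\ge\Lambda^2/2$, while $\omega$ does not depend on $\Lambda$.

Let $\Omega$ be the open set of vectors $h$ with positive entries such that $\ip{\alpha(Y,t)}{\hat h}<0$ for all $(Y,t)\in\mathcal B$. A bounded set with positive gate coordinates can be translated into $\Omega$ by increasing all the signal coordinates, and then increasing the last one further.

\medskip\noindent\textbf{The frame.}
We next add inputs that will determine the form of the first layer. Give each its own integer level $l\ge2$. Take $m+1$ constant inputs, with signal parts $0,0,0,e_1,\dots,e_{2n+2}$. Their vectors $\zeta$ are affinely independent, since three points of a parabola are. Also take one input for each matrix unit $\xi=E_{ij}$, and one for each matrix $\xi=\sum_iE_{ij}$, with the signal part of $\zeta$ equal to zero. For each of these \emph{frame inputs}, the set
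\[
\Pi=\{W_U(\xi,\zeta):U\in\mathcal B\}
\]
is a point or a segment. Add a common signal vector to every $\zeta$ in the frame, so that every $\Pi$ lies in $\Omega$.

\medskip\noindent\textbf{The clamps.}
The remaining output units hold the hidden vector of each frame input in its set $\Pi$. Write $y$ for the signal part of $h-\zeta$. The signal part of $\Pi$ is described by inequalities $\ell(h)\le0$, where $\ell$ ranges over
\[
\begin{array}{ll}
\pm y_i\ \text{ for all } i&\text{if }\xi=0,\\
\pm y_i-2R,\ \text{ and }\pm y_{i'}\text{ for }i'\ne i&\text{if }\xi=E_{ij},\\
\pm y_1-2R,\ \text{ and }\pm(y_i-y_1)\text{ for }i\ne1&\text{if }\xi=\sum_iE_{ij}.
\end{array}
\]
Let $g_1,g_2$ be the gate coordinates of $h$. The \emph{clamps} of a frame input of level $l$ are the affine functions
\[
\pm(g_1-l),\qquad\pm(g_2-l^2),\qquad\ell(h)-B(g_2-2lg_1+l^2).
\]
The set on which they are all non-positive is exactly $\Pi$, and each vanishes somewhere on $\Pi$. On an input of another level $l'$, the last parenthesis equals $(l'-l)^2\ge1$. Fix $B$ so large that clamps of the last kind are non-positive on every non-constant input, for every $U\in\mathcal B$. The values of the other clamps do not depend on $U$.

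Identify each clamp with its coefficient vector $\kappa\in\R^{m+1}$, and choose $h\in\Pi$ with $\ip{\kappa}{\hat h}=0$. For small $\varepsilon>0$ there is a point $h'\in\Omega$ such that
\begin{equation}\label{eq:probe}
(1+\varepsilon\kappa_{m+1})\,\hat h'=\hat h+\varepsilon\kappa,\qquad 1+\varepsilon\kappa_{m+1}>0 .
\end{equation}
Include the constant inputs $(0,h)$ and $(0,h')$. Add an output unit for $\kappa$, and call $(0,h')$ its \emph{anchor}.

\medskip\noindent\textbf{The iterates.}
For a vector $z$ assigned to an output unit whose anchor has hidden vector $h$, put
\begin{equation}\label{eq:gamma}
\gamma(z)=\frac{\ip{z}{\hat h}}{\ip{z}{\hat h}^2+\lambda\|z\|^2}.
\end{equation}
For even $k$, \emph{state $k$} is the first layer $W_U$ with $U=(Z_k,R+t_k)$. For odd $k$, \emph{state $k$} is the second layer whose working unit is $\gamma(\alpha)\alpha$, with $\alpha=\alpha(Z_k,t_k)$, and whose other units are $\gamma(\kappa)\kappa$. By \eqref{eq:working} and \eqref{eq:probe}, all these factors $\gamma$ lie between two positive constants. Let $\theta_k$ consist of states $k$ and $k+1$.

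\medskip\noindent\textbf{The labels.}
We must label every pair consisting of an output unit and an input. A unit paired with its own anchor receives the label $1$. By \eqref{eq:t}, \eqref{eq:working} and the choices of $\Omega$ and $B$, every other pair is of one of two kinds.
\begin{itemize}
\item Its pre-activation is the same positive number at all $\theta_k$ of all orbits. We use this number as the label.
\item Its pre-activation is non-positive at all $\theta_k$ of all orbits. We call the pair \emph{dead} and give it the label $-M$, where $M>0$ is chosen last.
\end{itemize}
The working unit forms a dead pair with every input except its anchor. Each clamp forms a dead pair with its own frame input, and with the input $(0,h)$ of \eqref{eq:probe}.

Let $L(\theta)$ be the total squared error of the anchor pairs, and let $\eta(\theta)$ be the sum of the outputs on the dead pairs. Since $(M+[z]_+)^2\ge M^2+2M[z]_+$, there is a constant $f_0$ such that
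\begin{equation}\label{eq:lower}
f(\theta)\ge f_0+\lambda\|\theta\|^2+L(\theta)+2M\eta(\theta)
\end{equation}
for all $\theta$, with equality and $\eta=0$ at every $\theta_k$.

\begin{lemma}\label{lem:second}
For all sufficiently large $M$, the following holds on every orbit. If $k$ is even and the first layer is in state $k$, then state $k+1$ is the unique minimizer of $f$ over the second layer.
\end{lemma}

\begin{proof}
It suffices to minimize the right side of \eqref{eq:lower}, which separates over the output units. The contribution of one unit $w$ has the form
\[
\Psi(w)=\lambda\|w\|^2+\big(1-[\ip{w}{\hat h_0}]_+\big)^2+2M\sum_{j\ge1}[\ip{w}{\hat h_j}]_+ ,
\]
where the index $0$ refers to its anchor and the others to its dead pairs. Let $\gamma z$ be its value in state $k+1$, where $z$ is $\alpha$ or $\kappa$ and $\gamma=\gamma(z)$. Suppose that
\begin{equation}\label{eq:kkt}
z=\nu\hat h_0-\sum_{j\ge1}\mu_j\hat h_j,\qquad \nu>0,\quad\mu_j\ge0,\quad\mu_j\ip{z}{\hat h_j}=0,
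\end{equation}
and that $M\ge\lambda\gamma\mu_j$ for all $j$. Taking the inner product with $z$ gives $\nu\ip{z}{\hat h_0}=\|z\|^2$, so \eqref{eq:gamma} yields $1-\gamma\ip{z}{\hat h_0}=\lambda\gamma\nu$.

Let $\tilde\Psi$ be the strictly convex function obtained from $\Psi$ by removing the rectifier from the anchor term. One of its subgradients at $\gamma z$ is
\[
2\lambda\gamma\Big(z-\nu\hat h_0+\sum_j\mu_j\hat h_j\Big)=0 .
\]
So $\gamma z$ is its unique minimizer, and $\tilde\Psi(\gamma z)<\tilde\Psi(0)=1$. We have $\Psi=\tilde\Psi$ on the half-space $\ip{w}{\hat h_0}\ge0$, which contains $\gamma z$, and $\Psi\ge1$ elsewhere. Hence $\gamma z$ is also the unique minimizer of $\Psi$.

It remains to establish \eqref{eq:kkt} with uniformly bounded $\mu_j$. For a clamp, this is \eqref{eq:probe}. For the working unit, write $X=Z_k$, $Y=Z_{k+1}$ and $t=t_{k+1}$, and put
\[
\nu=\frac{\|\alpha\|^2}{\Lambda-t},\qquad\mu=\nu+\frac{t}{\|\omega\|^2}.
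\]
The number $\mu$ is uniformly bounded, and is at least $1$ by \eqref{eq:mu}. So $Y$ minimizes $\|\cdot\|^2+4\mu H(X,\cdot)$ by theorem \ref{thm:biconvex}. Thus there are $\mu_j\ge0$ with sum $\mu$, supported on the indices with $\beta_j(X,Y)=H(X,Y)$, such that
\[
\tfrac12Y+\sum_j\mu_j\nabla_Y\beta_j(X,Y)=0 .
\]
For these indices $\ip{\alpha}{\hat h_j}=0$, by \eqref{eq:t} and \eqref{eq:working}. Now consider $\alpha-\nu\hat h_0+\sum_j\mu_j\hat h_j$. Its component along $\omega$ vanishes by the choice of $\mu$. Since $\nabla_Y\beta_j$ consists of the first $n$ entries of $\phi_j$, what remains is a multiple of $J\phi_0$. Its inner product with $\alpha$ is $\|\alpha\|^2-\nu(\Lambda-t)=0$, whereas $\ip{\alpha}{J\phi_0}=\Lambda$. So the vector is zero, as required.
\end{proof}

For the other layer we use Hoffman's theorem: for a fixed, finite and solvable system of linear inequalities, the distance from any point to the solution set is at most a constant times its total violation of the inequalities \cite{Hoffman}.

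\begin{lemma}\label{lem:first}
For all sufficiently large $M$, the following holds on every orbit. If $k$ is odd and the second layer is in state $k$, then state $k+1$ is the unique minimizer of $f$ over the first layer.
\end{lemma}

\begin{proof}
In this proof, constants are independent of $M$, of $k$ and of the orbit. Write state $k+1$ as $W_{U^*}$, with $U^*=(X^*,s^*)$, and put $(Y,t)=(Z_k,t_k)$. Let $(W,b)$ be any first layer whose objective is no larger than that of $W_{U^*}$. By \eqref{eq:lower}, we have $\|(W,b)\|=O(1)$ and $\eta=O(1/M)$.

The hidden vector of each frame input violates its clamps by $O(\eta)$, so it lies within $O(\eta)$ of $\Pi$. For large $M$ its entries are therefore positive, and it equals its pre-activation. Hence $(W,b)$ violates by $O(\eta)$ the \emph{linear} system
\[
W(\xi,\zeta)+b\in\Pi\qquad\text{for every frame input }(\xi,\zeta).
\]
The solutions of this system are exactly the layers $W_U$ with $U\in\mathcal B$. Indeed, the constant frame inputs force $b=0$ and $W(0,\zeta)=\zeta$ for all $\zeta$. The inputs $E_{ij}$ then force $W(E_{ij},0)=U_{ij}e_i$ for some $|U_{ij}|\le2R$, and the inputs $\sum_iE_{ij}$ force $U_{ij}$ to be independent of $i$. A second use of Hoffman's theorem gives $U=(X,s)\in\mathcal B$ such that $(W,b)$ is within $O(\eta)$ of $W_U$.

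The squared norm, the function $L$ and all the outputs are Lipschitz on bounded sets of parameters, with constants that do not involve $M$. In particular, \eqref{eq:working} gives
\[
H(X,Y)+R-s-t\le O(\eta).
\]
Since $s^*\ge1$, theorem \ref{thm:biconvex} and strong convexity give
\[
\|X\|^2+2s^*H(X,Y)\ge\|X^*\|^2+2s^*H(X^*,Y)+\|X-X^*\|^2 .
\]
Now $H(X^*,Y)=s^*-R+t$ by \eqref{eq:t}. Expanding $s^2$ about $s^*$, we obtain
\[
\|U\|^2\ge\|U^*\|^2+\|U-U^*\|^2-2s^*\big(H(X,Y)+R-s-t\big).
\]
Finally, $L$ has the same value at $W_U$ and $W_{U^*}$, because anchors are constant inputs. So by \eqref{eq:lower}, the objective at $(W,b)$ exceeds that at $W_{U^*}$ by at least
\[
\lambda(2n+2)\|U-U^*\|^2+(2M-C)\eta
\]
for some constant $C$. If $2M>C$, this forces $\eta=0$ and $U=U^*$, and so $(W,b)$ is the layer $W_{U^*}$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:network}]
Fix $M$ satisfying both lemmas. Let $S$ be the piece on which the dead pairs have non-positive pre-activations, and all other pre-activations in both layers are non-negative. It contains every $\theta_k$. Slightly lowering the output biases of $\theta_k$ makes all these inequalities strict, so $S$ has nonempty interior.

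At $\theta_k$, the layer in state $k+1$ is already the unique optimum given the other layer. The unique optimum for the remaining layer is state $k+2$. Hence the next iterate is $\theta_{k+1}$, and the second property holds.

The weights of the first hidden unit on the first row of $\xi$ are $U$, which begins with $\pi(x_{\bar k})$. If $x_k$ converges, then so do $Z_k$, $t_{2k}$ and $t_{2k+1}$, and therefore $\theta_k$. Conversely, if $\theta_k$ converges then $x_{2k}$ converges by \eqref{eq:chord}, and $x_{k+1}-x_k\to0$. This proves the first property. For the third, choose all constants and points in the construction to be rational.
\end{proof}

The simulation is visible in the predictions of the network as well as in its weights. Take the frame input $(E_{1j},\zeta)$, and its clamp with $\ell=y_1-2R$. On the test input $(E_{1j},\zeta+4Re_1)$, this unit outputs a fixed positive multiple of $U_j+2R$. So the motion is not merely a reparametrization of one function.

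Using data points to enforce algebraic relations among weights is the basis of hardness results for global training, such as the $\exists\R$-completeness theorem of Bertschinger et al.~\cite{BHJMW}. Those results prescribe the set of optimal solutions, whereas theorem \ref{thm:network} prescribes every step of an algorithm.

\section{Trajectories of a single network}

So far the network has depended on the system to be simulated. We now choose one system that can imitate any path, and obtain the converse of lemma \ref{lem:descent}.

\begin{theorem}\label{thm:universal}
For every $d\ge1$ there are a network, a rational dataset, a piece $S$, and a list $w(\theta)\in\R^d$ of $d$ of the weights, such that the following are equivalent for every sequence $(z_k)$ in $[-\frac12,\frac12]^d$.
\begin{enumerate}
\item $\sum_k\|z_{k+1}-z_k\|^2<\infty$.
\item Some trajectory on $S$ satisfies $\sum_k\|w(\theta_k)-z_k\|^2<\infty$.
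\end{enumerate}
\end{theorem}

Some error must be allowed. For large $N$, the first $N$ values of $w(\theta_k)$ cannot be arbitrary, since they depend semialgebraically on the finitely many entries of $\theta_0$.

The system behind the theorem is a machine that steers a point $x\in\R^d$, using a variable step size $h>0$. A \textbf{command} is a pair $(s,\rho)\in\{-2,\dots,2\}^d\times\{\frac12,1,2\}$, which replaces $(x,h)$ by $(x+hs,\rho h)$. A \textbf{machine} has finitely many control states and finitely many stacks, each holding an infinite word over a finite alphabet. In one step it reads its control state and top symbols. Based on these, it changes state, pushes or pops at most one symbol on each stack, and issues a command. Call a run \textbf{admissible} if $x_k\in[-2,2]^d$ for all $k$ and $\sum_kh_k^2\le100$.

\begin{lemma}\label{lem:machine}
For every machine there is a rational descent system whose orbits encode its admissible runs, with $x_k$ as the first $d$ coordinates. If $x_0$ and $h_0$ are rational and the initial words are eventually constant, then the initial point is rational and computable from their finite descriptions.
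\end{lemma}

\begin{proof}
We use the Cantor encoding of stacks from \cite{KCG,SS}. Encode a word $a_1a_2\cdots$ over $\{1,\dots,A\}$ by $\sum_i2a_i(2A+2)^{-i}$. Different top symbols give codes in disjoint closed intervals, and pushing or popping a given symbol is a rational affine operation. Encode the control state by an integer. The resulting configuration vector $c$ lies in one of finitely many disjoint compact rational boxes. On each box, the next configuration is affine in $c$ and the command is constant.

Take $(x,y)$ as the state, where $y=h\cdot(1,c)$. On the cone over the $i$th box, the displacement of $x$ and the next value of $y$ are linear in $y$. Let $L_i(y)$ be any one of their coordinates. Let $\delta_i(y)\ge0$ be the largest violation of the linear inequalities defining this cone. Then $\delta_i$ vanishes on the $i$th cone, and is at least a fixed positive multiple of $h$ on the others. All the $L_i$ are $O(h)$ on all the cones. So for a large integer $B$, the max-min function
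\[
\max_i\big(L_i(y)-B\delta_i(y)\big)
\]
equals $L_j$ on the $j$th cone. This defines $T$. Let $K$ consist of the initial states of admissible runs. It is bounded and invariant, and the $k$th step of an orbit has length $O(h_k)$.
\end{proof}

We shall only apply this lemma to machines that have an admissible run, so that $K$ is nonempty.

\begin{proof}[Proof of theorem \ref{thm:universal}]
Take any machine having a \emph{playback} mode, in which it repeatedly pops a symbol naming a command and issues that command. Apply lemma \ref{lem:machine} and theorem \ref{thm:network}, and choose the weights for which $w(\theta_k)=\chi(x_{\bar k})$. The second condition implies the first by lemma \ref{lem:descent}.

Now assume the first. The map $\chi:[-\frac12,\frac12]\to[-\frac45,\frac45]$ has a Lipschitz inverse. Put $y_k=\chi^{-1}(z_k)$ and $a_k=\|y_{k+1}-y_k\|_\infty$. Changing finitely many terms affects neither condition, so we may assume $\sum a_k^2\le1$. Let
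\[
b_k=\max\Big(2^{-k},\ \sup_j2^{-|k-j|}a_j\Big).
\]
Then $b_0=1$, $a_k\le b_k\le1$ and $b_k/2\le b_{k+1}\le2b_k$. Moreover $\sum b_k^2\le\frac43+\frac53\sum a_j^2\le3$. Let $h_k$ be the least integer power of two with $h_k\ge b_k$. Then $h_k\le1$, $h_{k+1}/h_k\in\{\frac12,1,2\}$ and $\sum h_k^2\le12$.

Start at $x_0=y_0$. If $\|x_k-y_k\|_\infty\le h_k$, then $\|y_{k+1}-x_k\|_\infty\le2h_k$. By rounding, we can choose $s_k\in\{-2,\dots,2\}^d$ so that $x_{k+1}=x_k+h_ks_k$ satisfies
\[
\|x_{k+1}-y_{k+1}\|_\infty\le h_k/2\le h_{k+1}.
\]
Place the commands $(s_k,h_{k+1}/h_k)$ on the stack. The resulting run is admissible. Since $\chi$ is Lipschitz, its trajectory satisfies $\|w(\theta_k)-z_k\|=O(h_k)$.
\end{proof}

This determines the possible limit sets, and rules out any rate of convergence.

\begin{theorem}\label{thm:limits}
For the network of theorem \ref{thm:universal}, the following hold.
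\begin{enumerate}
\item A set $\Gamma\subseteq[-\frac12,\frac12]^d$ is the set of limit points of $w(\theta_k)$ for some trajectory on $S$ if and only if it is nonempty, compact and connected.
\item For every sequence $\varepsilon_k\to0$, some trajectory on $S$ satisfies $f(\theta_k)-\lim_jf(\theta_j)\ge\varepsilon_k$ for all large $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
A bounded sequence in $\R^d$ whose steps tend to zero has a nonempty, compact and connected set of limit points \cite{Ostrowski}. Conversely, let $\Gamma$ be such a set and fix a point in it. For each $j$, choose a finite chain in $\Gamma$ that starts and ends at this point, has gaps at most $1/j$, and passes within $1/j$ of every point of $\Gamma$. Join consecutive points by segments, and subdivide until the squared steps sum to at most $2^{-j}$. The concatenation of these chains has limit set $\Gamma$, and theorem \ref{thm:universal} applies to it.

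For the second claim, choose times with $k_{j+1}>k_j+2^j$ such that $\varepsilon_k\le\lambda2^{-j-3}$ for all $k\ge k_j$. Let $z_k$ cross a fixed edge of the cube at constant speed between times $k_j$ and $k_j+2^j$, in alternating directions, and rest otherwise. Its squared steps sum to $\sum2^{-j}$. For large $j$, the trajectory following it moves at least $1/2$ during the $j$th crossing. By lemma \ref{lem:descent} and the Cauchy--Schwarz inequality, $f$ then falls by at least $\lambda2^{-j-2}$. When $k_j\le k<k_{j+1}$, crossing $j+1$ is still to come, so the remaining decrease is at least $\lambda2^{-j-3}\ge\varepsilon_k$.
\end{proof}

These trajectories satisfy the guarantee of \cite{RR} in a strong form. Their steps tend to zero, so each limit point is a limit of both even and odd iterates. By theorem \ref{thm:network} and continuity, it therefore minimizes $f$ globally in each layer. Theorem \ref{thm:limits} shows how much freedom is left after that guarantee has been met.

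\section{Computability}

The previous section stored an infinite amount of information in the initial parameters. We now restrict to rational initial parameters. Each sub-problem is then a strictly convex quadratic program with rational data, so the trajectory is a computable sequence of rational vectors. Its long-term behavior is another matter.

Recall that a set is $\Pi^0_3$ if membership can be written as $\forall i\,\exists j\,\forall k$ followed by a decidable condition. It is $\Pi^0_3$-complete if, in addition, every $\Pi^0_3$ set reduces to it by a computable map. Such a set is undecidable even with an oracle for the halting problem \cite{Soare}. A real number is computable if some algorithm approximates it to any requested accuracy.

\begin{theorem}\label{thm:computability}
The network and dataset of theorem \ref{thm:universal} can be chosen so that the following also hold.
\begin{enumerate}
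\item The set of rational $\theta_0\in S$ whose trajectory converges is $\Pi^0_3$-complete.
\item For some rational $\theta_0\in S$, the trajectory converges to a point $\theta_\infty$ such that neither the weight $w_1(\theta_\infty)$ nor the value $f(\theta_\infty)$ is computable.
\end{enumerate}
\end{theorem}

A program may compute for arbitrarily long between two commands, while an admissible run has only a bounded sum of squared step sizes to spend. The next lemma reconciles the two.

\begin{lemma}\label{lem:program}
There is a machine with a playback mode and the following property. Let a program print a finite or infinite list of commands. Suppose that these commands, applied from $x=0$ and $h=1$, keep $x$ in $[-2,2]^d$, and that the squares of the successive values of $h$ sum to at most $30$. Then the machine has an admissible run executing these commands, with pauses during which $x$ is fixed. Its initial words are eventually constant, with descriptions computable from the program.
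\end{lemma}

\begin{proof}
Add a second mode, in which two stacks hold the tape of a universal Turing machine running the program. At each step of this simulation, the machine issues $(0,\frac12)$ and pushes a marker onto a third stack. When a command is printed, the machine pops the markers, issuing $(0,2)$ for each. This restores $h$. It then issues the printed command and resumes the simulation. A pause starting at step size $h$, together with the command that ends it, contributes at most $(\frac43+\frac13+1)h^2<3h^2$ to the sum of squared step sizes. The same bound holds for a pause that never ends. So the total is at most $90$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:computability}]
Use the machine of lemma \ref{lem:program} in theorem \ref{thm:universal}. From any program satisfying the hypotheses of that lemma we can compute a rational $\theta_0$, whose trajectory converges exactly when $x_k$ does. We move only the first coordinate, and treat $x$ as a scalar.

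Convergence is a $\Pi^0_3$ property by the Cauchy criterion. For hardness, we use the fact that finiteness of a computably enumerable set is $\Sigma^0_2$-complete \cite{Soare}. It follows that an instance of any $\Pi^0_3$ problem can be effectively converted into uniformly enumerable sets $A_1,A_2,\dots$, such that the answer is yes exactly when every $A_n$ is finite. Enumerate these sets together, and let $n_j$ be the index of the set receiving the $j$th new element.

When $n_j$ appears, the program changes $h$ to $2^{-n_j-j}$, by halvings alone or doublings alone. It then takes $2^j$ steps of size $h$ to the right, and $2^j$ steps back. The change contributes at most $\frac43\,4^{1-j}$ to the sum of squared step sizes, and the walk at most $2^{-j}$. So lemma \ref{lem:program} applies. The $j$th walk goes from $0$ to $2^{-n_j}$ and returns. Thus $x_k$ converges exactly when no value of $n_j$ occurs infinitely often, that is, when every $A_n$ is finite.

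For the second claim we adapt Specker's construction \cite{Specker}. Let $n_1,n_2,\dots$ be a computable enumeration, without repetition, of an undecidable set $A$ of positive integers. When $n_j$ appears, the program changes $h$ to $2^{-n_j}$ and takes one step to the right. With $n_0=0$, this contributes at most $\frac43(4^{-n_{j-1}}+4^{-n_j})+4^{-n_j}$, and these numbers sum to less than $3$. Now $x_k$ increases to the uncomputable number $x_\infty=\sum_{n\in A}2^{-n}$, which lies in $(0,1)$. So the trajectory converges. The weight $\chi(x_\infty)$ is uncomputable, since $\chi$ has a computable inverse on $[0,1]$.

Suppose that $f(\theta_\infty)$ were computable. Given $n$, we could search for an even $k$ with
\[
f(\theta_k)-f(\theta_\infty)<\lambda4^{-n}.
\]
If $x$ moved by $2^{-n}$ at time $k$ or later, then $x_{l+2}-x_l\ge2^{-n}$ for some even $l\ge k$. Since $x$ stays in $[0,1]$, equation \eqref{eq:chord} would give $\|\theta_{l+1}-\theta_l\|\ge2^{-n}$. By lemma \ref{lem:descent}, this contradicts the choice of $k$. Hence $n\in A$ exactly when that move occurs before time $k$. This would decide $A$, which is impossible.
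\end{proof}

In particular, no computable stopping rule can guarantee, for every $\varepsilon>0$, that this run has come within $\varepsilon$ of its final objective value. By contrast, the \emph{global} minimum value of $f$ is an algebraic number, which can be computed by quantifier elimination over the reals. In this sense it is harder to predict the local method than to solve the global problem.

\section{Conclusion}

We asked what constrains the path of iterated convex optimization on a rectifier network, beyond the descent inequality. Every max-min polynomial system obeying that inequality is reproduced exactly by some network. On a single network, the paths in a cube that selected weights can follow are, up to square-summable error, precisely those with square-summable steps. On the same network, convergence is undecidable and limits can be uncomputable. Allowing the algorithm to leave its piece changes none of the constructed runs, since each update is already globally optimal for its layer.

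These are worst-case results. The construction uses many output units, large negative labels and exactly chosen initial parameters, and we make no claim about random data or random initialization. It remains open whether the same behavior can occur with one output unit, or on an open set of initial parameters. What the results do show is that any stronger general guarantee for this method must rest on more than piecewise multi-convexity, weight decay and the exact solution of sub-problems.

\end{document}
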